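# How Many Random Clusters Does Neighborhood Prediction Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Neighborhood prediction, the self-supervised task behind GIANT (Chien et al., 2022), clusters the nodes of a graph and trains a text encoder to predict which clusters contain a neighbor of each node. Its theoretical justification is that the clusters are informative. However, much of the reported gain survives when they are drawn at random. We determine what random clusters can teach an encoder. In a sparse two-class block model with $d$-dimensional features, least-squares training on $K$ random clusters behaves like principal component analysis on $K$ samples, however large the graph is. When the classes are Gaussian halfspaces, learning begins exactly at $K=\pi^2d/(4\lambda^4)$, where $\lambda^2$ is the signal-to-noise ratio of the graph. Below this threshold no architecture or loss can succeed, provided the number of nodes satisfies $n\gg K^3\log n$. In contrast, two clusters built from the text suffice once $n\gg d^2$, and this order is optimal. Two clusters built from graph-aggregated text suffice for $n$ nearly linear in $d$.

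## 1 Introduction

Graph neural networks take numerical node features as input, and these often have to be extracted from text. Chien et al. (2022) proposed using the graph to supervise the extraction. Their framework, GIANT, treats the neighborhood of a node as a multi-label, arranges the labels in a tree of clusters, and fine-tunes an encoder on the coarsened labels. The clusters come from Positive Instance Feature Aggregation (PIFA), and their main theorem shows that PIFA embeddings separate the classes of a block model.

One row of their ablation study is not explained by this theorem. On ogbn-products, a multilayer perceptron (MLP) has accuracy 60.90% with plain BERT features and 79.82% with GIANT features. With a *random* tree it still reaches 74.16%. The configuration reported for this dataset takes the encoder from a level with 512 clusters of about 4,800 nodes each. Random sets of that size have nearly identical class proportions, so the targets appear to be almost pure noise.

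This leads to our question: *what can an encoder learn from a random label tree, and how wide must the tree be?*

The answer comes from an exact balance. As the graph grows with $K$ fixed, the class imbalance of a random cluster decays like $n^{-1/2}$, and so does the sampling error from $n$ training nodes. The size of the graph cancels, and $K$ becomes the sample size.

We make three contributions.

**1.** We compute the limiting quality of the least-squares encoder trained on a random tree. It has a phase transition in $K/d$, which is the same for homophilic and heterophilic graphs (Theorem 4.3).

**2.** We prove a converse with the same constant. Below the transition, no learner can extract a useful feature from the training set, even using all levels of the tree (Theorem 4.4).

**3.** We separate the three ways of building the tree. With two clusters, a random split fails however large $n$ is, a text-based split needs $n$ of order $d^2$, and a PIFA split works for $n$ nearly linear in $d$ (Proposition 4.5).

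The proofs are in the Appendix.

## 2 Background and related work

**General notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathbf M_c$ for the matrix $\mathbf M$ with centered columns. Random quantities converge in probability as $n\to\infty$, and "whp" means with probability tending to one. Constants $c,C>0$ may change from line to line.

**Theory of graph pretraining.** The contextual stochastic block model (cSBM) of Deshpande et al. (2018) was used to study graph convolution by Baranwal et al. (2021) and PIFA by Chien et al. (2022). The latter analysis concerns the input to the clustering step and does not describe the trained encoder. Chen et al. (2026) bound node classification error by link prediction risk. Their guarantee is conditional on that risk and is informative for dense graphs. We identify the trained encoder itself, at bounded average degree.

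**Compressed labels and aggregated networks.** Random label compression is well established in extreme multi-label classification (Hsu et al., 2009; Medini et al., 2019), where the goal is to decode the original labels. Counts of neighbors in given groups are also known as aggregated relational data. Davison & Ward (2026) found the threshold for exact community recovery from such counts at logarithmic degree, and Tseng (2026) studied dense graphs with known groups. The divergence in the former threshold vanishes when every group is asymptotically class-balanced. That is our regime: one node's counts reveal almost nothing about its class, yet a classifier can be learned from all nodes together.

**Spiked models.** Our transition is of the type discovered by Baik et al. (2005), and the limiting formula is that of Paul (2007). The closest result is the analysis of sketched PCA by Yang et al. (2021), who apply a linear sketch to a given signal-plus-noise matrix. Here the spike has to be derived from binarized sums in an undirected graph. Our converse starts from the conditioned second moment method (Banks et al., 2018; Perry et al., 2018). Its main additional step removes the dependence caused by the symmetry of the graph. That step is related to the bounds on permutation mixtures of Han & Niles-Weed (2024).

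## 3 Methods

Let $\mathbf A$ be the adjacency matrix of a graph on $[n]$. Let $\mathbf X\in\mathbb R^{n\times d}$ have rows $\mathbf x_i$, which represent the texts. The finest tree level used in training is a map $\kappa:[n]\to[K]$ whose clusters have equal size $B=n/K$. As in XR-Transformers (Zhang et al., 2021), the relevance counts and coarse labels are

$$R_{ik}=\sum_{j:\kappa(j)=k}A_{ij},\qquad Y_{ik}=\mathbb 1\{R_{ik}\ge1\}.$$

In a *random tree*, $\kappa$ is uniform among such maps and independent of the data. Higher levels merge clusters by a fixed rule, so their labels and counts are functions of $\mathbf R$.

**Learners.** A *learner* is any procedure, possibly randomized, that maps the training set $(\mathbf X,\mathbf R)$ to a square-integrable encoder $\Phi:\mathbb R^d\to\mathbb R^q$. We keep $q$ fixed, since otherwise a learner could simply return its input. As in the fine-tuning objective, clusters are only output labels: the learner is not separately given $\kappa$ or $\mathbf A$.

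Our positive results use the *least-squares encoder* $\hat\Phi(\mathbf x)=\hat{\mathbf w}^T\mathbf x$, where $\hat{\mathbf w}$ comes from any solution of

$$\min_{\|\mathbf w\|=1,\ \mathbf v,\mathbf b\in\mathbb R^K}\|\mathbf Y-\mathbf X\mathbf w\mathbf v^T-\mathbf 1\mathbf b^T\|_F^2. \tag{1}$$

This is the one-versus-all model with a shared linear encoder and squared loss.

## 4 Theoretical analysis

*Description of the model.* We work with sparse graphs. At the densities assumed by Chien et al. (2022), every entry of $\mathbf Y$ equals one whp for a random tree with $K\le\sqrt{n/\log n}$.

**Assumption 4.1.** Fix $\Delta>0$ and $0<|\theta|<1$. The pairs $(t_i,y_i)$ are i.i.d., with $y_i$ uniform on $\{\pm1\}$, $\mathbb Et_i=0$, $\mathbb Et_i^2=1$, $\mathbb Et_i^4=O(1)$ and $\mathbb Et_iy_i\to m>0$. For a unit vector $\mathbf u$, the features are $\mathbf x_i=t_i\mathbf u+\mathbf g_i$, with independent noise $\mathbf g_i\sim N(0,\mathbf I-\mathbf u\mathbf u^T)$. Given all of these, the undirected edges $\{i,j\}$, $i\ne j$, appear independently with probabilities

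$$p_{ij}=\frac\Delta n(1+\theta y_iy_j).$$

Put $\lambda^2=\Delta\theta^2$ and $\ell=m^2\lambda^2$. Two cases are of interest.

- The **cSBM** has features $N(ry_i\mathbf u,\sigma^2\mathbf I/d)$ with $r,\sigma>0$ fixed. After whitening, it satisfies the assumption with $m=1$ as $d\to\infty$. Whitening changes the feature learned in (1) only by a scalar.
- In the **halfspace model**, $\mathbf u$ is uniform on the sphere, the $\mathbf x_i\sim N(0,\mathbf I)$ are independent of it, and $y_i=\operatorname{sign}\langle\mathbf u,\mathbf x_i\rangle$. Here $m^2=2/\pi$. The text determines the class, but unlabeled texts say nothing about $\mathbf u$. Anything learned is therefore due to the graph.

**Definition 4.2.** The *score* of an encoder $\Phi$ is the largest squared correlation between $y$ and an affine function of $\Phi(\mathbf x)$, for a fresh node $(\mathbf x,y)$ with the same $\mathbf u$. Constant encoders have score zero.

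The best linear encoder has limiting score $m^2$.

*Theoretical results.* Our first theorem shows that each random cluster is worth one sample.

**Theorem 4.3.** *Under Assumption 4.1, take a random tree with $K\to\infty$, $d/K\to\gamma\in(0,\infty)$ and $K^2=o(n)$. Then*

$$\operatorname{Score}(\hat\Phi)\ \to\ m^2\,\frac{(\ell^2-\gamma)_+}{\ell^2+\gamma\ell}.$$

Chien et al. (2022) measure separation by the *effect size*, the distance between the class means divided by the sum of the class standard deviations. For a linear feature in the cSBM, its square is $\operatorname{Score}/(1-\operatorname{Score})$. The learned feature therefore has limiting effect size

$$\sqrt{\frac{(\lambda^4/\gamma-1)_+}{1+\lambda^2}}.$$

Neither $n$ nor the sign of $\theta$ appears. A wide enough tree works even when $\lambda<1$, where the graph alone does not permit community detection (Mossel et al., 2015).

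One might hope that a more powerful model, given many more nodes, could do with fewer clusters. Our main theorem rules this out.

**Theorem 4.4.** *In the halfspace model, take a random tree with $d\to\infty$, $K^3\log n=o(n)$ and $\limsup \ell^2K/d<1$. Then the score of every learner tends to zero.*

Thus $K=d/\ell^2=\pi^2d/(4\lambda^4)$ is a sharp threshold, and least squares attains it. There is no upper restriction on $n$. A binary classifier is an encoder with $q=1$, so below the threshold every classifier computed from the training set has accuracy tending to $1/2$.

We next ask how much an informed tree saves. The *median split* of $n$ numbers puts the larger half in cluster 1, with ties broken arbitrarily. The PIFA embedding $\mathbf Z$ is $\mathbf A\mathbf X$ with its nonzero rows scaled to unit length.

**Proposition 4.5.** *Consider the halfspace model with $K=2$ and $d\to\infty$.*

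*(a) If $\kappa$ is any function of $\mathbf X$ and $n=o(d^2)$, the score of every learner tends to zero.*

*(b) Let $\kappa$ be the median split of $\mathbf X\mathbf v$, for any unit vector $\mathbf v$ computed from $\mathbf X$. If $n=\omega(d^2)$, then $|\langle\hat{\mathbf w},\mathbf u\rangle|\to1$.*

*(c) Let $\kappa$ be the median split of $\mathbf Z\mathbf v$, where $\mathbf v$ is a leading eigenvector of $\mathbf Z^T\mathbf Z$. If $n=\omega(d\log n)$ and $d=\omega(\log^2n)$, then $|\langle\hat{\mathbf w},\mathbf u\rangle|\to1$.*

For example, when $n=d^{3/2}$, one PIFA split yields a feature that classifies with vanishing error, while no split based on the text alone yields anything.

## 5 Comparison with the ablation study

We ran no new experiments. The table places our results beside the MLP accuracies (%) reported by Chien et al. (2022).

| Tree | ogbn-arxiv | ogbn-products | Halfspace model |
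|---|---|---|---|
| None (plain BERT) | 62.91 | 60.90 | no information about $\mathbf u$ |
| Random | 69.33 | 74.16 | threshold $K=\pi^2d/(4\lambda^4)$ |
| Text only | 71.74 | 79.37 | $K=2$ works for $n\gg d^2$ |
| Text and PIFA | 73.08 | 79.82 | $K=2$ works for $n\gg d\log n$ |

The orderings agree. The comparison is qualitative, since these benchmarks have many classes and start from a pretrained encoder.

# Appendix

## A Conclusions

A random label tree supervises an encoder through the chance imbalances of its clusters, and its width acts as the sample size. We found the exact width at which this supervision becomes useful. We have not determined the best score above the threshold, or how far the condition $K^3\log n=o(n)$ can be relaxed. Proposition 4.5(c) treats a principal-direction split, rather than the balanced $k$-means used in GIANT.

## B Proof of Theorem 4.3

Rotate so that $\mathbf u=\mathbf e_1$. Then $\mathbf X=[\mathbf t,\mathbf G]$, where $\mathbf G$ is standard Gaussian and independent of $(\mathbf t,\mathbf Y)$. Write $\tau=\Delta/K$. We use one known result and one estimate that is proved in Appendix E.

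**Lemma B.1** (Baik & Silverstein, 2006). *Let $\mathbf S$ be the sample second-moment matrix of $K$ independent $N(0,\operatorname{diag}(\alpha,1,\dots,1))$ vectors in $\mathbb R^d$, with $\alpha>1$ and $d/K\to\gamma\in(0,\infty)$. Its largest eigenvalue tends to $\Lambda(\alpha)$, which equals $\alpha+\gamma\alpha/(\alpha-1)$ if $\alpha>1+\sqrt\gamma$ and $(1+\sqrt\gamma)^2$ otherwise.*

**Lemma B.2.** *Let $\boldsymbol\Sigma=\mathbf Y_c^T\mathbf Y_c/(n\tau)$ and $\mathbf a=\mathbf Y_c^T\mathbf t/\sqrt{n\tau}$. Then $\|\boldsymbol\Sigma-\mathbf I\|\to0$ and $\|\mathbf a\|^2/K\to1+\ell$.*

Minimizing (1) over $\mathbf v$ and $\mathbf b$ shows that

$$\hat{\mathbf w}\ \text{ maximizes }\ \frac{\|\mathbf Y_c^T\mathbf X\mathbf w\|^2}{\|\mathbf X_c\mathbf w\|^2},\qquad\text{where }\ \|\mathbf X_c^T\mathbf X_c/n-\mathbf I\|\to0. \tag{2}$$

The convergence holds whenever $d=o(n)$. Indeed, $\|\mathbf G^T\mathbf G/n-\mathbf I\|\to0$ and $\|\mathbf t\|^2/n\to1$, while $\mathbf G^T\mathbf t/n$ and the mean row have norm $O_P(\sqrt{d/n})$.

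Let $\mathbf M=\mathbf X^T\mathbf Y_c/\sqrt{n\tau}$. Its first row is $\mathbf a^T$. Its remaining rows can be represented as $\boldsymbol\Gamma\boldsymbol\Sigma^{1/2}$, with $\boldsymbol\Gamma$ standard Gaussian and independent of $(\mathbf a,\boldsymbol\Sigma)$.

Put $\alpha=1+\ell$. Replace $\boldsymbol\Sigma$ by $\mathbf I$, and rescale $\mathbf a$ to have length $\sqrt\alpha$ times an independent $\chi_K$ variable. By Lemma B.2 and $\|\boldsymbol\Gamma\|=O_P(\sqrt K)$, this changes $\mathbf M$ by $o_P(\sqrt K)$. By rotational invariance of $\boldsymbol\Gamma$, the resulting matrix $\mathbf M_0$ has $\mathbf S=\mathbf M_0\mathbf M_0^T/K$ distributed as in Lemma B.1. Hence (2) gives $\hat{\mathbf w}^T\mathbf S\hat{\mathbf w}\to\Lambda(\alpha)$.

Fix a small $h$ of either sign and let $\mathbf D=\mathbf I-h\mathbf e_1\mathbf e_1^T$. Lemma B.1 applies to $\mathbf D^{-1/2}\mathbf S\mathbf D^{-1/2}$ with parameter $\alpha/(1-h)$. Testing this matrix on $\mathbf D^{1/2}\hat{\mathbf w}$ yields

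$$h\hat w_1^2\le1-\frac{\Lambda(\alpha)}{\Lambda(\alpha/(1-h))}+o_P(1).$$

The function $\Lambda$ is continuously differentiable. Letting $h\to0$ from both sides gives

$$\hat w_1^2\to\frac{\alpha\Lambda'(\alpha)}{\Lambda(\alpha)}=\frac{(\ell^2-\gamma)_+}{\ell^2+\gamma\ell}.$$

The score is $(\mathbb Et_1y_1)^2\hat w_1^2$, which proves the theorem. ∎

## C Proof of Theorem 4.4

All bounds below are uniform over learners, so we may fix the learner's internal randomness. Fix $\varepsilon\in(0,1)$ and let $F$ be the event that the score is at least $\varepsilon$. It is determined by $(\mathbf u,\mathbf X,\mathbf R)$. Put $s_k=\sum_{\kappa(j)=k}y_j$ and $\tau=\Delta/K$, and note that $K=O(d)$.

We compare the true law $P$ with two others that share its law of $(\mathbf u,\mathbf X,\kappa)$. A *stub* has a *host* node $i$, a *partner* node $j$ and a *color* $\kappa(j)$. In both models, $R_{ik}$ counts the stubs with host $i$ and color $k$, and pairs with $i=j$ are included.

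- Under $\tilde P$, each ordered pair $(i,j)$ independently receives $\operatorname{Poisson}(p_{ij}/2)$ arcs. An arc creates one stub at each end, whose partner is the other end.
- Under $Q$, each ordered pair $(i,j)$ independently receives $\operatorname{Poisson}(p_{ij})$ stubs with host $i$ and partner $j$.

Under $Q$, the $R_{ik}$ are conditionally independent Poisson variables with means $\tau(1+\theta y_is_k/B)$. Let $M_{ak}$ count the stubs of color $k$ hosted in class $a$, and put $\psi=Q(F\mid\mathbf u,\mathbf X,M)$. This is the probability of $F$ when each stub picks an independent uniform host in its class.

We need three lemmas. The last two are proved in Appendices F and G.

**Lemma C.1** (Barber, 2024, Theorem 4). *If $\xi_1,\dots,\xi_n\in[-1,1]$ are exchangeable with average $\bar\xi$, then $\mathbb E\exp\sum_iw_i(\xi_i-\bar\xi)\le\exp((1+\epsilon_n)\|\mathbf w\|^2/2)$ for every $\mathbf w\in\mathbb R^n$, where $\epsilon_n=O(\log n/n)$.*

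**Lemma C.2.** *If events determined by $(\mathbf u,\mathbf X,M)$ have vanishing probability under $Q$, they have vanishing probability under $\tilde P$.*

**Lemma C.3.** *There is a $\sigma$-field $\mathcal H$ such that $\tilde P(F\mid\mathcal H)^2\le e^{o(d)}\psi$ whp under $\tilde P$.*

**Step 1: reduction to a second moment.** For a small constant $\eta>0$, let

$$\mathcal G=\Big\{\|\mathbf s\|^2\le B(K+\eta d),\ \ \big(\textstyle\sum_iy_i\big)^2\le n\sqrt d\Big\}.$$

Given $(\mathbf u,\kappa)$, the $y_i$ are independent uniform signs. Thus $\|\mathbf s\|^2/B$ has mean $K$ and variance at most $2K$, and $\mathcal G$ holds whp by Chebyshev's inequality.

Let $\mathbb E_0$ denote expectation when the $R_{ik}$ are i.i.d. $\operatorname{Poisson}(\tau)$ and independent of $\mathbf X$. Let $L_{\mathbf u,\kappa}$ be the density of $\mathbf R$ under $Q(\cdot\mid\mathbf u,\mathbf X,\kappa)$ with respect to this law, and set $L_{\mathbf u}=\mathbb E_\kappa[L_{\mathbf u,\kappa}\mathbb 1_{\mathcal G}]$. Then

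$$Q(F\cap\mathcal G)=\mathbb E_0I,\qquad I=\mathbb E_{\mathbf u}[L_{\mathbf u}\mathbb 1_F].$$

Write $f_{\mathbf u}=\operatorname{sign}\langle\mathbf u,\cdot\rangle$. In Gaussian $L^2$ we have $\varphi:=\langle f_{\mathbf u},f_{\mathbf u'}\rangle=\frac2\pi\arcsin\langle\mathbf u,\mathbf u'\rangle$. The score is the squared norm of the projection of $f_{\mathbf u}$ onto $V=\operatorname{span}(1,\Phi_1,\dots,\Phi_q)$.

Fix $(\mathbf X,\mathbf R)$ with $I>0$, and draw $\mathbf u,\mathbf u'$ independently with density $L_{\mathbf u}\mathbb 1_F/I$. The compression of $\mathbb E[f_{\mathbf u}\otimes f_{\mathbf u}]$ to $V$ has trace at least $\varepsilon$, so

$$\mathbb E\varphi^2=\|\mathbb E[f_{\mathbf u}\otimes f_{\mathbf u}]\|_{HS}^2\ge\frac{\varepsilon^2}{q+1}=:2\delta^2.$$

Hence $|\varphi|>\delta$ with probability at least $\delta^2$. Multiplying by $I^2$ and applying $\mathbb E_0$ gives

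$$\delta^2Q(F\cap\mathcal G)^2\le\delta^2\,\mathbb E_0I^2\le J:=\mathbb E_{\mathbf u,\mathbf u'}\big[\mathbb 1\{|\varphi|>\delta\}\,\mathbb E_0L_{\mathbf u}L_{\mathbf u'}\big], \tag{3}$$

where $\mathbf u,\mathbf u'$ are now independent and uniform.

**Step 2: bounding $J$.** Put $z=\langle\mathbf y,\mathbf y'\rangle/n$. The densities of $\operatorname{Poisson}(\mu)$ and $\operatorname{Poisson}(\mu')$ relative to $\operatorname{Poisson}(\tau)$ have inner product $e^{(\mu-\tau)(\mu'-\tau)/\tau}$. Therefore

$$\mathbb E_0[L_{\mathbf u,\kappa}L_{\mathbf u',\kappa'}\mid\mathbf X]=\exp\big(\lambda^2z\langle\mathbf s,\mathbf s'\rangle/B\big). \tag{4}$$

We average over $\kappa$ first. The quantity $\langle\mathbf s,\mathbf s'\rangle/B$ is a weighted sum of a random permutation of $\mathbf y$, in which each weight $s_k'/B$ occurs $B$ times. By the two copies of $\mathcal G$, the weights have squared norm at most $K+\eta d$, and the mean $(\sum y_i)(\sum y_i')/n$ is at most $\sqrt d$ in absolute value. Lemma C.1 gives

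$$\mathbb E_0[L_{\mathbf u}L_{\mathbf u'}\mid\mathbf X]\le\exp\big(\lambda^4Kz^2/2+\lambda^4\eta d+o(d)\big).$$

Next we average over $\mathbf X$. The variable $z$ is an average of $n$ independent signs with mean $\varphi$, and $z^2\le\varphi^2+2|z-\varphi|$. By Hoeffding's lemma, $\mathbb Ee^{\lambda^4K|z-\varphi|}\le2e^{\lambda^8K^2/(2n)}=e^{o(d)}$. We may thus replace $z$ by $\varphi$.

Finally, the angle $\alpha=\pi\varphi/2$ has density at most $\sqrt d\cos^{d-2}\alpha\le\sqrt d\,e^{-(d-2)\alpha^2/2}$ on $[-\pi/2,\pi/2]$. Since $\lambda^4\varphi^2=\ell^2\alpha^2$,

$$J\le\exp\big(-(d-\ell^2K)\delta^2/2+\lambda^4\eta d+o(d)\big).$$

For small $\eta$, (3) yields $Q(F\cap\mathcal G)\le e^{-cd}$.

**Step 3: returning to the graph.** Markov's inequality gives $Q(\psi>e^{-cd/2})\le Q(\mathcal G^c)+e^{-cd/2}\to0$. Here we used that $\psi$ also equals $Q(F\mid\mathbf u,\mathbf X,\kappa,M)$, so that $\mathbb E_Q[\psi\mathbb 1_{\mathcal G}]=Q(F\cap\mathcal G)$. By Lemma C.2, $\psi\le e^{-cd/2}$ whp under $\tilde P$. Lemma C.3 then gives $\tilde P(F)\to0$.

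Under $P$ the edges are pairwise independent with probability $\Delta/n$, so whp there are at most $\Delta n$ of them. The ratio of the $\operatorname{Bernoulli}(p)$ and $\operatorname{Poisson}(p)$ masses is at most $1$ at zero and equals $e^p$ at one. Also, $\tilde P$ produces no loops with probability at least $e^{-\Delta}$. Given $(\mathbf u,\mathbf X,\kappa)$, each simple graph with at most $\Delta n$ edges is therefore at most $e^{2\Delta^2+\Delta}$ times as likely under $P$ as under $\tilde P$, ignoring arc directions. Thus

$$P(F)\le C\tilde P(F)+o(1), \tag{5}$$

which completes the proof. ∎

## D Proof of Proposition 4.5

**(a)** We keep the notation of Appendix C, with no averaging over $\kappa$. Let $\mathbf H$ be the Gram matrix of the normalized $\mathbf x_i$. Then $\boldsymbol\Omega=\mathbb E[\mathbf y\mathbf y^T\mid\mathbf X]$ has entries $\frac2\pi\arcsin H_{ij}$, so it is a convex combination of Hadamard powers of $\mathbf H$ of order at least one. Schur's product inequality gives

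$$\|\boldsymbol\Omega\|\le\|\mathbf H\|\le\|\mathbf X\|^2/\min_i\|\mathbf x_i\|^2=O_P(1+n/d)=o_P(d).$$

Since $\mathbb E[\|\mathbf s\|^2\mid\mathbf X]\le n\|\boldsymbol\Omega\|$, the event $\mathcal G=\{\|\mathbf s\|^2\le\eta_nBd\}$ holds whp for some $\eta_n\to0$. With this choice of $\mathcal G$, (4) is $e^{o(d)}$. The bound on the angle density and (3) give $Q(F\cap\mathcal G)\le e^{-cd}$.

Now condition on $(\mathbf u,\mathbf X)$, and count stubs by host class, host cluster and color. Given these eight counts, $\mathbf R$ has the same law under $\tilde P$ and $Q$, because hosts are independent and uniform within their class and cluster. Each count $N$ has the same mean $\mu=O(n)$ in both models and variance at most $2\mu$. Hence $(N-\mu)^2\le\mu\log n$ whp under $\tilde P$.

By Stirling's formula, the $\operatorname{Poisson}(\mu)$ mass at such an $N$ is at least $e^{-(N-\mu)^2/\mu}/(e\sqrt{N+1})\ge n^{-C}$; the case $\mu=0$ is trivial. The counts are independent under $Q$, so $\tilde P(F)\le n^CQ(F\cap\mathcal G)+o(1)$. This tends to zero because $n=o(d^2)$, and (5) finishes the proof.

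**(b)** By the Vapnik–Chervonenkis inequality, the numbers of points in all intersections of two halfspaces are simultaneously within $O_P(\sqrt{nd})$ of their means. In particular, the median split differs from the sign split on $O_P(\sqrt{nd})$ nodes, and

$$s_1-s_2=\tfrac{2n}\pi\arcsin\langle\mathbf u,\mathbf v\rangle+O_P(\sqrt{nd}).$$

As $\mathbf u$ is independent of $\mathbf v$, the variable $\sqrt d\langle\mathbf u,\mathbf v\rangle$ is asymptotically standard normal. Thus $n=\omega(d^2)$ implies $\|\mathbf s\|/\sqrt{nd}\to\infty$.

Multiplying the non-edge probabilities gives

$$\mathbb E[Y_{ik}\mid\mathbf u,\mathbf X]=a_k+b_ky_i+O(1/n),\qquad b_k=e^{-\Delta/2}\sinh(\Delta\theta s_k/n),$$

where $a_k$ does not depend on $i$. Changing the edge $\{i,j\}$ changes $\mathbf X_c^T\mathbf Y$ by at most $\|\mathbf x_i-\bar{\mathbf x}\|+\|\mathbf x_j-\bar{\mathbf x}\|$ in Frobenius norm. By the Efron–Stein inequality, $\mathbf X_c^T\mathbf Y=\mathbf X_c^T\mathbf y\,\mathbf b^T+O_P(\sqrt{nd})$. Also $\|\mathbf X_c^T\mathbf y/n-m\mathbf u\|\to0$ and $n\|\mathbf b\|\ge c\|\mathbf s\|$. Hence $\mathbf X_c^T\mathbf Y=nm\,\mathbf u\mathbf b^T+o_P(n\|\mathbf b\|)$, and (2) applies.

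**(c)** Write $\mathbf u=\mathbf e_1$, $\mathbf X=[\mathbf t,\mathbf G]$ and $\mathbf h=\mathbf A\mathbf t$, and let $D_l$ be the degree of $l$. We use the standard local limit of the block model (see Mossel et al., 2015). Neighborhoods of fixed radius around two given nodes converge in total variation to independent $\operatorname{Poisson}(\Delta)$ branching trees. In these trees a child has its parent's class with probability $(1+\theta)/2$, and $t=y|N(0,1)|$. Consequently, node averages of local functions with bounded second moments converge to their tree expectations.

*The splitting direction.* Whp, $\max D_l\le\log n$ and $\max|t_i|\le2\sqrt{\log n}$, so $h_l^2=o(D_ld)$. Chi-square concentration then gives $\|(\mathbf A\mathbf X)_l\|^2=(1+o(1))D_ld$ uniformly in $l$. Thus $d\,\mathbf Z^T\mathbf Z$ lies between $(1\pm o(1))\mathbf X^T\mathbf W\mathbf X$ in the semidefinite order, where $\mathbf W=\sum_{D_l>0}\mathbf A_l^T\mathbf A_l/D_l$ and $\mathbf A_l$ is row $l$.

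We have $\operatorname{tr}\mathbf W\le n$, and $\|\mathbf W\|\le\log n$ by Cauchy–Schwarz. Since $\mathbf G$ is independent of $(\mathbf W,\mathbf t)$, the Hanson–Wright inequality and a net give

$$\|\mathbf G^T\mathbf W\mathbf G-(\operatorname{tr}\mathbf W)\mathbf I\|=O_P(\sqrt{dn\log n}+d\log n)=o_P(n).$$

With $D\sim\operatorname{Poisson}(\Delta)$, the local limit gives

$$\operatorname{tr}\mathbf W/n\to\mathbb P(D\ge1),\qquad\mathbf t^T\mathbf W\mathbf t/n\to\mathbb P(D\ge1)+\theta^2m^2\,\mathbb E(D-1)_+.$$

Also $\|\mathbf G^T\mathbf W\mathbf t\|^2=O_P(dn\log n)=o_P(n^2)$. Hence $\mathbf v\to\mathbf e_1$, after a choice of sign that at most exchanges the clusters.

*The labels.* It follows that $\sum_{D_l>0}((\mathbf A\mathbf X\mathbf v)_l-h_l)^2/D_l=o_P(n)$. On non-isolated nodes, the limiting law of $h_l/\sqrt{D_l}$ is symmetric and atomless. So $(\mathbf Z\mathbf v)_l$ and $h_l$ have the same sign outside a set of $o_P(n)$ nodes. Each sign occurs with limiting frequency $(1-e^{-\Delta})/2<1/2$, so the median split respects all nonzero signs.

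Let $\mathbf Y^*$ be the label matrix defined by the signs of $\mathbf h$. Since $\sum D_l^2=O_P(n)$, Cauchy–Schwarz shows that $\mathbf Y$ and $\mathbf Y^*$ differ in $o_P(n)$ entries. The matrix $\mathbf Y^*$ is independent of $\mathbf G$, and $\|\mathbf X_c\|=O_P(\sqrt n)$. Therefore

$$\|\mathbf X_c^T\mathbf Y/n-\mathbf e_1\mathbf b^T\|\to0,$$

where $b_k=\mathbb E[tY_k^*]$ at the root of the tree. By (2), it remains to show that $\mathbf b\ne0$.

Condition on a root value $t>0$. The children have i.i.d. values $h=t+S$. Here $S$ is distributed as $S_+$ with probability $(1+\theta)/2$ and as $-S_+$ otherwise, where $S_+$ is the sum of the $t$-values of the children of a positive node. If $\theta>0$, then $S_+$ stochastically dominates $-S_+$ and has the larger weight. If $\theta<0$, both comparisons reverse. In either case $S$ dominates $-S$.

Since $S$ has an atom at zero, $\mathbb P(t+S>0)>\mathbb P(t+S<0)$. Hence

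$$\mathbb E[Y_1^*-Y_2^*\mid t]=e^{-\Delta\mathbb P(t+S<0)}-e^{-\Delta\mathbb P(t+S>0)}>0.$$

By symmetry this conditional expectation is odd in $t$, so $b_1>b_2$. ∎

## E Proof of Lemma B.2

First fix $\kappa$. Define $S_{kl}=\sum_iY_{ik}Y_{il}$ and $W_k=\sum_it_i(R_{ik}-Y_{ik})$. Averaging over the other nodes' classes shows that the entries $(A_{ij})_{j\ne i}$ are i.i.d. $\operatorname{Bernoulli}(\Delta/n)$ and independent of $t_i$. With $\mu=1-(1-\Delta/n)^B\sim\tau$ and $k\ne l$, we obtain

$$\mathbb ES_{kk}=n\mu+O(1),\qquad\mathbb ES_{kl}=n\mu^2+O(1/K),\qquad\mathbb EW_k=0.$$

We claim that the variances are $O(n/K)$, $O(n/K^2)$ and $O(n/K^2)$, respectively. Write $A_{ij}=\mathbb 1\{U_{ij}\le p_{ij}\}$ with independent uniform $U_{ij}$, and apply the Efron–Stein inequality to the variables $(t_i,y_i)$ and $U_{ij}$. Consider the graph of pairs with $U_{ij}\le2\Delta/n$ before or after resampling. In this graph, a *witness* is:

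- for $S_{kk}$, an edge with an end in cluster $k$;
- for $S_{kl}$, a two-edge path with ends in clusters $k$ and $l$;
- for $W_k$, a two-edge path with both ends in cluster $k$.

Resampling one variable changes a statistic by at most twice the number of witnesses through the corresponding node or pair. For $W_k$, each witness is weighted by the old and new values of $|t|$ at its center. These weights are independent of the graph and have bounded second moments.

The sum of expected squared changes is therefore at most a constant times the expected number of intersecting pairs of witnesses. The union of such a pair is connected and has at most five nodes. It has one node confined to a specified cluster in the first case, and two in the others. Since a connected graph on $v$ nodes has at least $v-1$ edges, the claim follows.

Bounding operator norms by Frobenius norms now gives

$$\mathbf Y^T\mathbf Y=n\mu(1-\mu)\mathbf I+n\mu^2\mathbf 1\mathbf 1^T+O_P(\sqrt n),\qquad\mathbf Y^T\mathbf 1=n\mu\mathbf 1+O_P(\sqrt n).$$

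Thus $\mathbf Y_c^T\mathbf Y_c=n\mu(1-\mu)\mathbf I+O_P(\sqrt n)$. As $\sqrt n=o(n\tau)$, this proves the first assertion. The same estimates give

$$\|\mathbf Y_c^T\mathbf t-\mathbf R^T\mathbf t\|\le|\bar t|\,\|\mathbf Y^T\mathbf 1\|+\big(\textstyle\sum_kW_k^2\big)^{1/2}=O_P(\sqrt{n/K}).$$

It remains to show that $\|\mathbf R^T\mathbf t\|^2/n\to\Delta(1+\ell)$.

The entries of $\mathbf R^T\mathbf t$ are the cluster sums of $\mathbf h=\mathbf A\mathbf t$. Conditioning on $y_j$ gives $\mathbb Eh_j=0$ and $\mathbb Eh_j^2\to\Delta+\Delta^2\theta^2m^2=\Delta(1+\ell)$. Both $\sum h_j$ and $\sum h_j^2$ are sums over walks with at most two steps, and vertex-disjoint walks give independent terms. Counting intersecting pairs as above, with $\mathbb Et_i^4=O(1)$, shows that both sums have variance $O(n)$. Hence $\|\mathbf h\|^2/n\to\Delta(1+\ell)$. Moreover, centering $\mathbf h$ changes its vector of cluster sums by $O_P(\sqrt{n/K})$, so we may assume $\sum h_j=0$.

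Now fix $\mathbf h$ and use the randomness of $\kappa$. The squared norm of the cluster sums is $\|\mathbf h\|^2+E$, where $E=\sum_{i\ne j}h_ih_j\mathbb 1\{\kappa(i)=\kappa(j)\}$. Expanding $\mathbb E_\kappa E^2$ gives sums of $h_i^2h_j^2$, $h_i^2h_jh_k$ and $h_ih_jh_kh_l$ over distinct indices, each with a coefficient $O(1/K)$. As $\sum h_j=0$, each sum is a fixed linear combination of $\|\mathbf h\|^4$ and $\sum h_j^4$. Thus $\mathbb E_\kappa E^2=O(\|\mathbf h\|^4/K)$, and $E=o_P(n)$. ∎

## F Proof of Lemma C.2

Fix a large $L$ and put $S=\sum y_i$. Condition on $(\mathbf u,\mathbf X,\kappa)$ with $|S|\le n/3$ and $\|\mathbf s\|^2\le Ln$. This excludes probability at most $1/L+o(1)$.

The cluster of a uniform node in class $\pm$ has law $\nu_\pm(k)=(B\pm s_k)/(n\pm S)$. We have $\nu_+(k)+\nu_-(k)\ge1/K$ and $\nu_+(k)-\nu_-(k)=2n(s_k-S/K)/(n^2-S^2)$. Hence

$$\sum_k\big(\sqrt{\nu_+(k)}-\sqrt{\nu_-(k)}\big)^2\le K\|\nu_+-\nu_-\|^2=O(LK/n). \tag{6}$$

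Let $T_{ab}$ count the stubs with host class $a$ and partner class $b$. Given the $2\times2$ matrix $T$, the partners are independent and uniform in their classes in both models. Under $\tilde P$, this is because each end of an arc is the partner of exactly one stub. Thus $M$ has the same conditional law $\mathcal L_T$ in both models.

Suppose $T$ and $T'$ have equal row sums and differ by $O(L\sqrt n)$. Passing from $\mathcal L_T$ to $\mathcal L_{T'}$ switches $O(L\sqrt n)$ independent colors between $\nu_+$ and $\nu_-$. By (6) and subadditivity of squared Hellinger distance,

$$\operatorname{TV}(\mathcal L_T,\mathcal L_{T'})^2=O(L^2K/\sqrt n)=o(1). \tag{7}$$

The entries of $T$ have the same means in both models, all of order $n$. Under $\tilde P$, the variables $T_{++}/2$, $T_{--}/2$ and $T_{+-}=T_{-+}$ are independent Poisson. So $T$ is within $L\sqrt n$ of its mean except with probability $O(L^{-2})$. Conditioning on $T_{+-}$ also shows that each value of the row sums has probability $O(1/n)$.

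Consider row sums attained in this range. At least $n$ matrices $T'$ within $O(L\sqrt n)$ of the mean have these row sums. Under $Q$ the four entries are independent Poisson, so each such $T'$ has probability at least $c_L/n^2$, for a total of at least $c_L/n$.

Summing over row sums, using (7) and removing the conditioning, every event $E$ in the lemma satisfies $\tilde P(E)\le C_LQ(E)+O(1/L)+o(1)$. Let $n\to\infty$ and then $L\to\infty$. ∎

## G Proof of Lemma C.3

We use Bernstein's inequality for permuted sums (Bercu et al., 2015). If the entries of $(a_{ij})_{i,j\le N}$ sum to zero and $\varsigma$ is a uniform permutation, then

$$\mathbb P\Big(\Big|\sum_ia_{i\varsigma(i)}\Big|\ge x\Big)\le C\exp\left(-\frac{cx^2}{N^{-1}\sum_{i,j}a_{ij}^2+x\max_{i,j}|a_{ij}|}\right). \tag{8}$$

**Step 1: a mixture over partitions.** Work under $\tilde P$. A *cell* is the intersection of a class and a cluster. Let $\mathcal H$ be generated by $\mathbf u$, $\mathbf X$, the cell sizes, and the number of arcs from each cell to each cell. Given $\mathcal H$, the map $\kappa$ is uniform among those with these cell sizes. Given also $\kappa$, all arc ends are independent and uniform in their cells. Whp every cell has at least $B/3$ nodes. Let $\nu_a$ be as in Appendix F.

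Divide the stubs into $4K$ groups according to host class, color, and whether the host is the head or the tail of its arc. For a group $g$ with host class $a$, let $N_g$ be its size and $\mathbf m_g$ the histogram of its hosts' clusters. Both are $\mathcal H$-measurable. On $([K]^{N_g},\nu_a^{\otimes N_g})$, let $\phi_g$ be the indicator of the histogram $\mathbf m_g$ divided by its probability.

List the hosts of each group in uniformly random order, as $\boldsymbol\omega_g$. Let $U$ be the law under which all list entries are independent and uniform in their classes, so that $U(F)=\psi$. Given $\mathcal H$ and $\kappa$, the lists have density $\mathcal D_\kappa=\prod_g\phi_g(\kappa(\boldsymbol\omega_g))$ relative to $U$. By Cauchy–Schwarz,

$$\tilde P(F\mid\mathcal H)^2\le\psi\cdot\mathbb E_{\kappa,\kappa'}\mathbb E_U[\mathcal D_\kappa\mathcal D_{\kappa'}], \tag{9}$$

where $\kappa,\kappa'$ are independent given $\mathcal H$.

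For a uniform node $i$ in class $a$, the form $(f,f')\mapsto\mathbb Ef(\kappa(i))f'(\kappa'(i))$ defines an operator on $L^2(\nu_a)$. It fixes constants and preserves their orthogonal complement. Let $\rho_*\le1$ be its norm on that complement, maximized over the two classes.

Let $\phi_g^{=j}$ be the degree-$j$ part of the Efron–Stein decomposition of $\phi_g$, and put

$$H_g(\rho)=\sum_j\rho^j\|\phi_g^{=j}\|^2\ge1,\qquad Z(\rho)=\sum_g\log H_g(\rho).$$

A tensor power of the operator preserves each degree and has norm at most $\rho_*^j$ in degree $j$. Therefore

$$\mathbb E_U[\mathcal D_\kappa\mathcal D_{\kappa'}]\le e^{Z(\rho_*)}. \tag{10}$$

**Step 2: the size of $Z$.** No group contains both stubs of an arc. Hence, given $\mathbf y$, $\kappa$ and $N_g$, the histogram $\mathbf m_g$ is exactly multinomial with probabilities $\nu_a$. The $L^2$-normalized histogram indicators form an orthonormal basis of the symmetric functions. So the conditional mean of $H_g(\rho)$ is the trace, on symmetric functions, of the operator that multiplies degree $j$ by $\rho^j$.

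The symmetric functions of degree $j\le N_g$ have a basis indexed by the degree-$j$ monomials in at most $K-1$ variables. The trace is thus at most $(\sum_{j\le N_g}\rho^j)^K$. By Jensen's inequality and $\mathbb EN_g\le\Delta n$,

$$\mathbb EZ(\rho)\le8K^2\rho\quad(\rho\le1/2),\qquad\mathbb EZ(1)\le4K^2\log(\Delta n+1).$$

Only the marginal law of each group was used, so dependence between groups does not matter.

Choose $\beta\to\infty$ with $\beta^4K^3\log n=o(n)$, and let $\rho_0$ be the power of two in $(1/(2\beta^2K),\,1/(\beta^2K)]$. The sum of $\mathbb EZ(\rho)/\rho$ over the powers of two in $[\rho_0,1]$ is $O(K^2\log n)$. By Markov's inequality, whp

$$Z(\rho_0)\le K/\beta,\qquad Z(\rho)\le\beta\rho K^2\log n\quad\text{for all these }\rho. \tag{11}$$

**Step 3: the size of $\rho_*$.** Fix an outcome of $\mathcal H$ satisfying (11) and the bound on cell sizes. Centered unit vectors $f,f'\in L^2(\nu_a)$ are then bounded by $\sqrt{3K}$, and class $a$ has $n_a\ge n/3$ nodes. On this class, $\kappa'$ is $\kappa$ composed with a uniform permutation.

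Apply (8) to the array $f(\kappa(i))f'(\kappa(j))$, whose variance term is $n_a$. A union bound over two $1/4$-nets, each of size at most $9^K$, gives

$$\mathbb P(\rho_*>t)\le\exp\Big(CK-\frac{cnt^2}{1+Kt}\Big).$$

For $t=j\rho_0\le1/2$ with $j\in\{1,2,4,\dots\}$, we have

$$\frac{nt^2}{1+Kt}\ge\frac{jn}{8\beta^4K^2}=j\cdot\omega(K\log n),\qquad Z(2t)\le\frac{2jK\log n}{\beta}.$$

Thus $e^{Z(2t)}\mathbb P(\rho_*>t)\le e^{-j}$ for large $n$. Since $Z$ is increasing,

$$\mathbb E_{\kappa,\kappa'}e^{Z(\rho_*)}\le e^{K/\beta}+\sum_{j\ge1}e^{-j}=e^{o(d)}.$$

Together with (9) and (10), this proves the lemma. ∎
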